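# THE COST OF FINDING AN EXTREME POINT OF THE CLARKE GENERALIZED GRADIENT FOR A SMOOTH COMPOSITION OF MAX-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x)=g(x,\max_{j\in J_1}f_{1j}(x),\dots,\max_{j\in J_m}f_{mj}(x))$, with $g$ continuously differentiable. An algorithm of Gao finds an element of the Clarke generalized gradient $\partial f(\bar x)$ by testing a linear number of systems of linear inequalities. We ask what it costs to find an extreme point of $\partial f(\bar x)$, no matter which one. For affine $f_{ij}$ and rational data, we prove that this problem is complete for $\mathrm{FP}^{\mathrm{NP}}$. Finding any boundary point is already this hard for $f(x)=\sum_{i=1}^m c_i|b_i^Tx|$. For such functions, if $\partial f(0)\neq\{0\}$, an element lying at least a fraction $1/m$ of the way from the centre to the boundary can be found in polynomial time, while reaching the fraction $m^{\varepsilon-1}$ is NP-hard for every fixed $0<\varepsilon<1$. For affine $f_{ij}$ we also give an algorithm that finds an extreme point with at most $N^{2\kappa+1}$ tests. Here $N$ counts the active functions, and $\kappa$ is the dimension of a subspace on which the maxima of positive and negative weight overlap. Under the Exponential Time Hypothesis, the exponent cannot be made $o(\kappa)$.

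*Key words:* Nonsmooth optimization, Clarke generalized gradient, Max-type function, Extreme point, Computational complexity.

## 1. Introduction

We study functions of the form

$$f(x)=g\Big(x,\max_{j\in J_1}f_{1j}(x),\dots,\max_{j\in J_m}f_{mj}(x)\Big),\qquad x\in\mathbf R^n, \tag{1.1}$$

where the sets $J_i$ are finite and $g$, $f_{ij}$ are of class $C^1$. We write $\partial f(\bar x)$ for the Clarke generalized gradient and $f^\circ(\bar x;v)=\max\{v^T\xi\mid \xi\in\partial f(\bar x)\}$ for the Clarke directional derivative [4].

Fix $\bar x$. Among the indices at which the $i$-th maximum is attained at $\bar x$, keep one for each distinct gradient, and call the resulting set $\bar J_i$. Put $a_{ij}=\nabla f_{ij}(\bar x)$ and $N=\sum_i\operatorname{card}\bar J_i$. Let $a_0$ and $c_i$ be the partial derivatives of $g$, at the point in question, with respect to $x$ and to the $i$-th maximum. We call $a_0,a_{ij},c_i$ the *data*. In statements about running time they are rational and written in binary.

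With each tuple $j=(j_1,\dots,j_m)$, $j_i\in\bar J_i$, associate the vector $\xi_j=a_0+\sum_ic_ia_{ij_i}$ and the system

$$\bar{\mathrm L}_j\qquad (a_{it}-a_{ij_i})^Ty<0,\quad t\in\bar J_i\setminus\{j_i\},\quad i=1,\dots,m .$$

The tuple is called *consistent* if this system has a solution. Our starting point is the following result.

**Theorem 1.1** [7, 8]. *If $j$ is consistent, then $\xi_j\in\partial f(\bar x)$. If indices have been chosen for some of the maxima and their inequalities have a common solution, then the choice extends to a consistent tuple.*

Gao [7] chooses an extreme point of $\operatorname{co}\{a_{1j}\mid j\in\bar J_1\}$ and extends it one index at a time. This gives an element of $\partial f(\bar x)$ after at most $N$ consistency tests. When all $c_i\ge0$, the output is itself an extreme point of $\partial f(\bar x)$. When the signs are mixed, it can be the centre of $\partial f(\bar x)$; see Example 3.1. The extreme points generate the set, and every value of $f^\circ(\bar x;\cdot)$ is attained at one of them. So we ask:

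*Can the algorithm be modified so that it always returns an extreme point, if we do not care which one?*

Later work has made single elements cheaper to compute and has enlarged the class of functions [11, 12, 15, 17], but it does not guarantee an extreme point. On the negative side, it is NP-hard to test stationarity of piecewise affine functions [18], and to find two different Clarke subgradients of a ReLU network of unrestricted depth [2]. It is also NP-hard to maximize a given $\ell_p$-norm over the gradients of a network with one hidden layer [6, 19]. With two hidden layers, even approximation is hard [6, 14].

These results do not answer our question, because we allow the algorithm to choose its own objective. The difference is real. There is a class of functions for which a prescribed linear objective is NP-hard to maximize over $\partial f(\bar x)$, while an extreme point can be found without any test (Remark 2.1).

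The data alone cannot determine an extreme point for all nonlinear $f_{ij}$. For instance, $|x_2|-|x_2|$ and $|x_2|-|x_2-x_1^3|$ have the same data at $0$. Their generalized gradients, $\{0\}$ and $\{0\}\times[-2,2]$, have no extreme point in common. We therefore pose the problem for affine $f_{ij}$ and arbitrary $g$ of class $C^1$.

Section 2 gives the upper bounds, including an algorithm with at most $N^{2\kappa+1}$ tests, where $\kappa$ is defined in Definition 2.1. Section 3 gives matching lower bounds. They hold for the functions

$$f(x)=\sum_{i=1}^m c_i\,|b_i^Tx|,\qquad \bar x=0, \tag{1.2}$$

for which $g$ is linear and every maximum has two terms. The main step is Theorem 3.1. It constructs such an $f$ for which $\partial f(0)$ is almost exactly an $\ell_1$-ball whose radius encodes the optimum of a hard problem. Every boundary point then reveals that optimum. We obtain the following conclusions.

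- Finding an extreme point is complete for $\mathrm{FP}^{\mathrm{NP}}$, the class of functions computable in polynomial time with an NP oracle. Under the Exponential Time Hypothesis (ETH), our exponent has the optimal order (Proposition 2.1 and Theorem 3.2).
- For (1.2), one can get a fraction $1/m$ of the way to the boundary in polynomial time, but not a fraction $m^{\varepsilon-1}$ unless $\mathrm P=\mathrm{NP}$ (Proposition 2.2 and Theorem 3.3).
- The same threshold of hardness applies to the $\ell_p$-Lipschitz constants of (1.2). Thus these constants are hard to approximate already with one hidden layer (Theorem 3.3).
- Finding a boundary point remains NP-hard for integer data of magnitude $O(m)$ (Theorem 3.4).

Some ingredients come from earlier work. Restricting the index sets along successive directions is the lexicographic method of [12, 17]; what is added here is a choice of directions that keeps us on a face of $\partial f(\bar x)$. Encoding cliques in low dimension by hyperplanes or narrow piecewise linear spikes appears in [6, 10]. Merging several equations into one in order to amplify a gap appears in [1, 5].

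## 2. Algorithm and Some Upper Bounds

We begin with two definitions and two lemmas, and then state the algorithm.

Let $S=(S_1,\dots,S_m)$ with $\emptyset\ne S_i\subset\bar J_i$. A tuple $j$ with $j_i\in S_i$ is *$S$-consistent* if the inequalities of $\bar{\mathrm L}_j$ with $t\in S_i$ have a common solution. Such tuples exist, since every $y$ outside finitely many hyperplanes determines one. Put

$$K_S=\operatorname{co}\{\xi_j\mid j\text{ is }S\text{-consistent}\},\qquad D_S=a_0+\sum_{i=1}^m c_i\operatorname{co}\{a_{ij}\mid j\in S_i\}.$$

Let $V_S^+$ be the span of the differences $a_{ij}-a_{ik}$ with $j,k\in S_i$ and $c_i>0$. Define $V_S^-$ in the same way for $c_i<0$. The subscript is omitted when $S_i=\bar J_i$ for all $i$.

**Definition 2.1.** *A subspace is balanced if it is spanned by some of the differences $a_{ij}-a_{ik}$ with $c_i>0$, and also by some of those with $c_i<0$. The largest dimension of a balanced subspace is denoted by $\kappa$.*

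The zero subspace is balanced, and $\kappa\le\dim(V^+\cap V^-)\le n$. In particular, $\kappa=0$ when all $c_i$ have the same sign. It also vanishes under the transversality condition $V^+\cap V^-=\{0\}$, which is used for the sum rule in [18].

Suppose next that $\operatorname{card}\bar J_i\le2$ for all $i$. Replacing $y$ by $-y$ exchanges the indices in every pair. Hence $K$ is symmetric about a point $\bar a$, obtained from the formula for $\xi_j$ by averaging the gradients in each $\bar J_i$.

**Definition 2.2.** *In this symmetric case, a point $\xi\in K$ is $\rho$-outer if $\xi\notin\bar a+\rho'(K-\bar a)$ for all $0\le\rho'<\rho$.*

If $K$ is not a single point, its extreme points are $1$-outer.

**Lemma 2.1.** *We have $K\subset\partial f(\bar x)\subset D$. If all $f_{ij}$ are affine, then $K=\partial f(\bar x)$.*

*Proof.* The first inclusion is Theorem 1.1. The second follows from the chain rule and the rule for maxima [4, Theorem 2.3.9 and Proposition 2.3.12].

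If the $f_{ij}$ are affine, two active functions in the same maximum with equal gradients coincide. Let $x$ be close to $\bar x$ and outside the hyperplanes $(a_{ij}-a_{ik})^T(x-\bar x)=0$, $j\ne k$. Then $x-\bar x$ solves exactly one system $\bar{\mathrm L}_j$, and $f=g(\cdot,f_{1j_1},\dots,f_{mj_m})$ near $x$. So every limit of $\nabla f(x)$ along such points, as $x\to\bar x$, is $\xi_j$ for a consistent $j$. By [4, Theorem 2.5.1], $\partial f(\bar x)$ is the convex hull of these limits, since the excluded set has measure zero. $\square$

By the second part of Theorem 1.1, deleting a maximum with $c_i=0$ changes neither $K$ nor $D$. In Lemma 2.2 and the algorithm we assume that this has been done.

**Lemma 2.2.** *Let $v$ be orthogonal to $V_S^-$ or to $V_S^+$. Let $S_i'$ be the set of indices that maximize $a_{ij}^Tv$ over $j\in S_i$. Then $K_{S'}$ is a face of $K_S$, and $D_{S'}$ is a face of $D_S$.*

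*Proof.* Let $v\perp V_S^-$. For $c_i<0$, the number $a_{ij}^Tv$ does not depend on $j\in S_i$, so $S_i'=S_i$. Put

$$\mu=a_0^Tv+\sum_ic_i\max_{j\in S_i}a_{ij}^Tv .$$

For every tuple with $j_i\in S_i$ we have $v^T\xi_j\le\mu$, with equality exactly when $j_i\in S_i'$ for all $i$. This proves the assertion for $D_S$.

Now let $j_i\in S_i'$ for all $i$. If $j$ is $S$-consistent, it is $S'$-consistent. Conversely, let $y$ solve the inequalities with $t\in S_i'$. Then $y+\theta v$ still solves them, and for large $\theta$ it also solves those with $t\in S_i\setminus S_i'$. Therefore $K_{S'}=\{\xi\in K_S\mid v^T\xi=\mu\}$, which is a face of $K_S$.

If $v\perp V_S^+$, the same argument applies with $v^T\xi_j\ge\mu$. $\square$

**Algorithm 2.1.**

**Step 0** Compute the data and set $S_i=\bar J_i$ for all $i$.

**Step 1** If $V_S^+=V_S^-$, go to Step 3. Otherwise find a vector $v$ orthogonal to exactly one of these two subspaces.

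**Step 2** Replace $S$ by the family $S'$ of Lemma 2.2, and return to Step 1.

**Step 3** If every $S_i$ is a singleton, output the corresponding $\xi_j$ and stop.

**Step 4** Start with the empty tuple. For $r=1,\dots,m$, extend each stored tuple of length $r-1$ by each index of $S_r$. Store those extensions whose inequalities, restricted to $S_1,\dots,S_r$, have a common solution.

**Step 5** Among the stored tuples of length $m$, output a vector $\xi_j$ of largest Euclidean norm.

**Theorem 2.1.** *Algorithm 2.1 performs Step 2 at most $n$ times and makes at most $N^{2\kappa+1}$ consistency tests. If all $f_{ij}$ are affine, its output is an extreme point of $\partial f(\bar x)$. If $\kappa=0$, it makes no test, and its output is an extreme point of $\partial f(\bar x)$ for arbitrary $f_{ij}$ of class $C^1$.*

*Proof.* Distinct subspaces have distinct orthogonal complements, so the vector in Step 1 exists. It is not orthogonal to $V_S^++V_S^-$, but it is orthogonal to $V_{S'}^++V_{S'}^-$. The dimension of this sum therefore drops in each execution of Step 2.

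When Step 3 is reached, $V_S^+=V_S^-$ is balanced, so its dimension is at most $\kappa$. There are $H\le\binom N2$ hyperplanes $(a_{ij}-a_{ik})^Ty=0$ with distinct $j,k\in S_i$, and their normals lie in this subspace. They cut $\mathbf R^n$ into at most

$$\sum_{l=0}^{\kappa}\binom Hl\le(H+1)^\kappa\le N^{2\kappa}$$

regions. The solution set of each $S$-consistent tuple contains a region, and different tuples have disjoint solution sets. Every tuple stored in Step 4 extends to an $S$-consistent one. Hence at most $N^{2\kappa}$ tuples are stored for each $r$, and at most $N^{2\kappa}\sum_r\operatorname{card}S_r\le N^{2\kappa+1}$ tests are made.

Step 5 returns an extreme point of $K_S$, because the squared norm is strictly convex. By Lemma 2.2, $K_S$ is a face of $K$. For affine $f_{ij}$, Lemma 2.1 now gives the assertion.

If $\kappa=0$, the algorithm stops at Step 3 with $K_S=D_S=\{\xi\}$. Then $\xi\in K$, and $\xi$ is an extreme point of $D$. Since $K\subset\partial f(\bar x)\subset D$, it is an extreme point of $\partial f(\bar x)$. $\square$

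Each test is a linear program, because $Ay<0$ is solvable exactly when $Ay\le-\mathbf 1$ is. The vectors $v$ are computed directly from the data. Thus the running time is $N^{2\kappa}$ times a polynomial in the input size.

**Remark 2.1.** Even when $\kappa=0$, it is NP-hard to find the extreme point in a prescribed direction. Given nonzero integer vectors $u_1,\dots,u_M$, it is NP-hard to compute the largest number $\beta$ of inequalities $u_k^Tz>0$ that can hold together [13]. Take

$$f(s,z)=\sum_{k=1}^M|s+u_k^Tz|-M|s| .$$

No vector $(1,u_k)$ is parallel to $(1,0)$, so $\kappa=0$. Away from the kinks, $\partial f/\partial s\le0$ for $s>0$, while $\partial f/\partial s=2\operatorname{card}\{k\mid u_k^Tz>-s\}$ for $s<0$. Hence $f^\circ(0;(1,0))=2\beta$.

**Proposition 2.1.** *For affine $f_{ij}$, an extreme point of $\partial f(\bar x)$ can be found in polynomial time with an NP oracle.*

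*Proof.* After multiplication by a common denominator, the $\xi_j$ are integer vectors of polynomial length. The question whether some consistent $j$ has $\xi_j$ lexicographically at least a given vector is in NP. Binary search in successive coordinates finds the lexicographically largest such $\xi_j$. This is an extreme point of $K$. $\square$

**Proposition 2.2.** *Suppose that the $f_{ij}$ are affine, that $\operatorname{card}\bar J_i\le2$ for all $i$, and that $\partial f(\bar x)$ is not a single point. Then a $(1/m)$-outer point can be found in polynomial time.*

*Proof.* By Lemma 2.1, $K=\partial h(0)$ for $h(y)=a_0^Ty+\sum_ic_i\max_{j\in\bar J_i}a_{ij}^Ty$. Merging parallel terms and deleting zero terms, write

$$h(y)=\bar a^Ty+\sum_{i=1}^{m'}\epsilon_i|b_i^Ty|,$$

where $1\le m'\le m$, $\epsilon_i=\pm1$, and the $b_i$ are nonzero and pairwise nonparallel. Let $b_1$ have the largest Euclidean norm. Then $|b_1^T(\xi-\bar a)|\le m\|b_1\|_2^2$ for all $\xi\in K$.

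Let $\Pi$ be the orthogonal projection onto $b_1^\perp$, and let $y=\Pi(1,\theta,\dots,\theta^{n-1})^T$ with $\theta>0$ small. For $i\ge2$, the sign of $b_i^Ty$ is that of the first nonzero entry of $\Pi b_i$. We can therefore compute $\zeta=\sum_{i\ge2}\epsilon_i\operatorname{sgn}(b_i^Ty)b_i$. The gradients of $h$ on the two sides of $b_1^\perp$ near $y$ are $\bar a+\zeta\pm b_1$. One of them satisfies $|b_1^T(\xi-\bar a)|\ge\|b_1\|_2^2$, and it is $(1/m)$-outer. $\square$

## 3. Some Theorems on Lower Bounds

From now on $f$ has the form (1.2), its variable is written $y$, and $K=\partial f(0)$. By Lemma 2.1, $K$ is the convex hull of the vectors $\nabla f(y)$, where $y$ ranges over the complement of any finite union of hyperplanes through $0$ that contains the kinks. We write $B_1$ and $B_\infty$ for the unit balls of $\ell_1$ and $\ell_\infty$, and $e_r$ for the coordinate vectors.

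It is not hard to encode a difficult problem in one partial derivative of $f$. The obstacle is that an algorithm may then move in the directions of the unknowns of that problem. We use one copy of the problem for each coordinate, with the remaining coordinates as its unknowns, and we control how the copies interfere.

**Definition 3.1.** *A slab system in $d$ unknowns consists of rational affine functions $\ell_1,\dots,\ell_M$ on $\mathbf R^d$, rational widths $\delta_k>0$ and positive integer weights $w_k$. Its $k$-th slab is $\{(s,z)\in\mathbf R\times\mathbf R^d\mid |s-\ell_k(z)|<\delta_k\}$. We denote by $\Phi(s,z)$ the total weight of the slabs containing $(s,z)$, and put $\lambda=\max\Phi$.*

**Lemma 3.1.** *Let the coefficients of the $\ell_k$ be integers of absolute value at most $A\ge1$. Put $\Delta=(d+1)!A^{d+1}$, and let all widths be $\delta=1/((d+2)\Delta)$. Then $\lambda$ is the largest weight of a solvable subsystem of the equations $s=\ell_k(z)$. It is attained at a point with $\|(s,z)\|_\infty\le\Delta$.*

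*Proof.* Put $E_k=s-\ell_k(z)$, and take a nonempty family of slabs with a common point. Choose a maximal subfamily $I$ for which the linear parts of the $E_i$ are independent, so that $\operatorname{card}I\le d+1$. By Cramer's rule, the equations $E_i=0$, $i\in I$, have a solution of norm at most $\Delta$.

For any other $k$ in the family, Cramer's rule gives integers $\mu\ne0$ and $\mu_i$, of absolute value at most $\Delta$, such that $\mu E_k-\sum_{i\in I}\mu_iE_i$ is constant. This constant is an integer. At the common point its absolute value is less than $(d+2)\Delta\delta=1$, so it is zero. Hence $E_k$ also vanishes at the chosen solution.

Conversely, a solution of some of the equations lies in their slabs. $\square$

**Lemma 3.2.** *Suppose we are given a slab system and an integer $R\ge1$ such that $\Phi$ attains its maximum at a point with $\|z\|_\infty<R$. Put $n=d+2$. In polynomial time one can construct a function (1.2) on $\mathbf R^n$, with $m=2nM$, such that*

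$$(\lambda-\tfrac14)B_1\subset K\subset(\lambda+\tfrac14)B_\infty . \tag{3.1}$$

*If in addition $\Phi(s,z)>\lambda/n$ implies $\|z\|_\infty\le R$, then $K\subset(\lambda+\frac14)B_1$.*

*Proof.* Read the indices of $y$ modulo $n$. For $r=1,\dots,n$ define

$$s^r=\frac{y_r}{\eta\,y_{r+1}},\qquad z^r_u=\frac{y_{r+1+u}}{y_{r+1}}-(R+1),\quad u=1,\dots,d,$$

with $\eta>0$ to be chosen. The function $\hat\ell_{rk}(y)=y_{r+1}\ell_k(z^r)$ is a linear form that involves neither $y_r$ nor $\eta$. Compute an integer $C\ge1$ with $\|\nabla\hat\ell_{rk}\|_1+\delta_k\le C$ for all $r,k$. Put $W=\sum_kw_k$ and

$$\eta=\frac1{4nWC(R+1)},\qquad p_{rk}=y_r-\eta\hat\ell_{rk}(y),\qquad q_{rk}=\eta\delta_ky_{r+1}.$$

The required function is

$$f(y)=\frac12\sum_{r=1}^n\sum_{k=1}^Mw_k\big(|p_{rk}+q_{rk}|-|p_{rk}-q_{rk}|\big).$$

Call $y$ *generic* if all $y_r$ and all $p_{rk}\pm q_{rk}$ are nonzero. We have $p_{rk}=\eta y_{r+1}(s^r-\ell_k(z^r))$. So $|p_{rk}|<|q_{rk}|$ holds exactly when $(s^r,z^r)$ lies in the $k$-th slab. Moreover,

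$$\tfrac12(|p+q|-|p-q|)=\begin{cases}\operatorname{sgn}(q)\,p,&|p|<|q|,\\ \operatorname{sgn}(p)\,q,&|p|>|q|.\end{cases}$$

Consequently, at every generic $y$,

$$\|\nabla f(y)-\zeta(y)\|_1\le nW\eta C\le\tfrac14,\qquad\text{where}\quad \zeta_r(y)=\operatorname{sgn}(y_{r+1})\,\Phi(s^r,z^r). \tag{3.2}$$

Since $|\zeta_r|\le\lambda$, the second inclusion in (3.1) follows.

We next show that one copy can switch off all the others:

$$\zeta_r(y)\ne0\ \text{ and }\ \|z^r\|_\infty\le R\quad\Longrightarrow\quad\zeta_{r'}(y)=0\ \text{ for all }r'\ne r. \tag{3.3}$$

For any index $t$, the relation $\zeta_t(y)\ne0$ gives $|p_{tk}|<|q_{tk}|$ for some $k$, and therefore

$$|y_t|\le\eta C\|y\|_\infty<\frac{\|y\|_\infty}{2R+1}. \tag{3.4}$$

Under the hypothesis of (3.3), it follows that $\|y\|_\infty$ is attained at a coordinate other than $r$. The bound on $z^r$ gives $|y_{r+1}|\le|y_{r'}|\le(2R+1)|y_{r+1}|$ for every $r'\ne r$. Hence $|y_{r'}|\ge\|y\|_\infty/(2R+1)$. Thus (3.4) fails for $t=r'$, which proves (3.3).

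The slabs are open, so the set on which $\Phi=\lambda$ and $\|z\|_\infty<R$ is open and nonempty. The map $y\mapsto(s^r,z^r)$ is continuous and surjective on each of the half-spaces $\pm y_{r+1}>0$. By (3.3), for each $r$ and each sign there is therefore a generic $y$ with $\zeta(y)=\pm\lambda e_r$. Together with (3.2), this gives

$$\max_{\xi\in K}v^T\xi\ge(\lambda-\tfrac14)\|v\|_\infty\qquad\text{for all }v,$$

which is the first inclusion in (3.1).

Finally, assume the additional hypothesis. If $|\zeta_r(y)|>\lambda/n$ for some $r$, then (3.3) gives $\|\zeta(y)\|_1=|\zeta_r(y)|\le\lambda$. Otherwise $\|\zeta(y)\|_1\le n\cdot\lambda/n=\lambda$. The last assertion now follows from (3.2). $\square$

**Theorem 3.1.** *Let linear equations $\ell_k(z)=0$ in $d$ unknowns be given, with integer coefficients and positive integer weights. Let $\beta$ be the largest weight of a solvable subsystem. In polynomial time one can construct an integer $\lambda_0\ge1$ and a function (1.2) on $\mathbf R^{d+2}$ such that*

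$$(\lambda_0+\beta-\tfrac14)B_1\subset\partial f(0)\subset(\lambda_0+\beta+\tfrac14)B_1 .$$

*Proof.* Let $W_0$ be the total weight, and put $n=d+2$. Consider the equations $s=\ell_k(z)$ with the given weights, together with the equation $s=0$ of weight $W_0$. A subsystem that omits $s=0$ has weight at most $W_0$. So the largest weight of a solvable subsystem is $W_0+\beta$. Turn these equations into slabs by Lemma 3.1. The slabs have total weight $2W_0$, and the value $W_0+\beta$ is attained at a point of norm at most $\Delta$.

Put $T=n(d+1)$ and $\Gamma=(d+1)T^d\Delta+1$. Add the wide slabs

$$\Big|s-\sum_{u=1}^dt^uz_u\Big|<\Gamma,\qquad t=1,\dots,T,$$

each of weight $2W_0$. Every point of norm at most $\Delta$ lies in all of them. The enlarged system therefore has

$$\lambda=\lambda_0+\beta,\qquad \lambda_0=(2T+1)W_0,$$

and this maximum is attained at a point of norm at most $\Delta$.

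Suppose that $\Phi(s,z)>\lambda/n$. Since $\lambda/n>2W_0(d+1)$, the point lies in at least $d+1$ wide slabs. The polynomial $t\mapsto-s+\sum_uz_ut^u$ is then bounded by $\Gamma$ at $d+1$ distinct integers of $[1,T]$. The coefficients of the Lagrange basis polynomials for these nodes are at most $(T+1)^d$ in absolute value. Hence

$$\|z\|_\infty\le R:=(d+1)(T+1)^d\,\Gamma .$$

Also $R>\Delta$, so both hypotheses of Lemma 3.2 hold. All the numbers used have polynomial length, and the lemma gives the result. $\square$

For this function, rounding $\|\xi\|_1$ at any boundary point $\xi$ of $\partial f(0)$ gives $\lambda_0+\beta$. So does rounding $f^\circ(0;v)/\|v\|_\infty$ for any $v\ne0$.

**Theorem 3.2.** *Consider a procedure that, given a function (1.2), returns either a rational boundary point of $\partial f(0)$, or a rational direction $v\ne0$ of its own choice together with $f^\circ(0;v)$.*

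(a) *Every function in $\mathrm{FP}^{\mathrm{NP}}$ can be computed in polynomial time with one call to the procedure. In particular, finding an extreme point of $\partial f(\bar x)$ for affine $f_{ij}$ is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

(b) *Unless ETH fails, the procedure cannot run in time $\varphi(n)\cdot(\text{input size})^{o(n)}$ for any computable $\varphi$. The same holds with $\kappa$ in place of $n$.*

*Proof.* By Theorem 3.1, one call determines $\beta$ for any weighted system of equations.

(a) Krentel [16] proved that every function in $\mathrm{FP}^{\mathrm{NP}}$ reduces, in polynomial time and with one query, to finding the lexicographically largest satisfying assignment of a Boolean formula, if one exists. Write the formula as a NAND circuit with inputs $z_1,\dots,z_\nu$, gate variables $z_{\nu+1},\dots,z_d$, and output $z_d$.

For every variable take the pair of equations $z_u=0$ and $z_u=1$. For every gate $z_w=\mathrm{NAND}(z_u,z_{u'})$ take the pair

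$$z_u+z_{u'}+2z_w=2,\qquad z_u+z_{u'}+2z_w=3 .$$

Give all these equations the weight $2^{\nu+1}$. At most one equation of each pair can hold. One equation of every pair holds exactly when $z$ is a correct Boolean evaluation of the circuit.

Add the equation $z_d=1$ with weight $2^\nu$, and the equations $z_u=1$, $u\le\nu$, with weights $2^{\nu-u}$. The added weights sum to less than $2^{\nu+1}$, so every optimum is a correct evaluation. The residue of $\beta$ modulo $2^{\nu+1}$ is less than $2^\nu$ if the formula is unsatisfiable. Otherwise it is $2^\nu$ plus the largest satisfying assignment, read as a binary number. This proves hardness, and Proposition 2.1 gives completeness.

(b) Let a graph on $\{1,\dots,P\}$ and an integer $d\le P$ be given. For each $u\le d$, take the group of equations $z_u=i$, $1\le i\le P$. For each pair $u<u'\le d$, take the group of equations

$$z_u+Pz_{u'}=i+Pi',$$

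one for each ordered pair $(i,i')$ of adjacent vertices. All weights are $1$. The right-hand sides within a group are distinct. Hence $\beta=d+\binom d2$ exactly when the graph has a clique of size $d$.

The resulting function has $\kappa\le n=d+2$ and size $P^{O(1)}$. Under ETH, the existence of a $d$-clique cannot be decided in time $\varphi(d)P^{o(d)}$ [3]. This proves (b). $\square$

We now show that Proposition 2.2 is essentially optimal. An *approximation within a factor $F$* of a number $\gamma\ge0$ means a number in $[\gamma/F,\gamma]$.

**Theorem 3.3.** *Fix $0<\varepsilon<1$. For functions (1.2) with $\partial f(0)\ne\{0\}$, each of the following tasks is NP-hard:*

(a) *finding an $m^{\varepsilon-1}$-outer point of $\partial f(0)$;*

(b) *choosing a direction $v\ne0$ and approximating $f^\circ(0;v)$ within a factor $m^{1-\varepsilon}$;*

(c) *approximating within a factor $m^{1-\varepsilon}$ the Lipschitz constant of $f$ in the norm $\ell_p$, for any fixed $1\le p\le\infty$.*

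*Proof.* Fix an integer $T\ge8/\varepsilon$. Let $\omega$ be the clique number of a graph on $\{1,\dots,d\}$, where $d\ge7$. By Zuckerman's theorem [20], it is NP-hard to distinguish $\omega\ge d^{1-1/T}$ from $\omega\le d^{1/T}$.

List the ordered $T$-tuples of vertices whose entries are pairwise equal or adjacent, and number them $k=1,\dots,M$. Thus $M\le d^T$. Define a partial assignment $\pi_k$ as follows. Put $\pi_k(u)=1$ if $u$ occurs in tuple $k$. Put $\pi_k(u)=0$ if $u$ is distinct from and nonadjacent to some entry of that tuple. These two rules do not conflict.

Any $z\in\mathbf R^d$ agrees with at most $\omega^T$ of the $\pi_k$. Indeed, the vertices $i$ such that $z_i=1$ and $z_u=0$ for all other vertices $u$ nonadjacent to $i$ form a clique. This clique contains every tuple with which $z$ agrees. The indicator vector of a largest clique agrees with $\omega^T$ of the $\pi_k$.

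Consider the equations, all of weight $1$,

$$s=\ell_k(z):=\sum_{u\in\operatorname{dom}\pi_k}(d+1)^{ku}\,(z_u-\pi_k(u)),\qquad k=1,\dots,M. \tag{3.5}$$

Their coefficients have polynomial length. Fix $(s,z)$, and call $k$ *spurious* if (3.5) holds although $z$ does not agree with $\pi_k$. We claim that at most $(2d+1)^2$ indices are spurious.

Consider the $2d+1$ labelled quantities $-s$, $z_u$ and $z_u-1$. Assign the degree $0$ to the first and the degree $u$ to the other two. For spurious $k$, equation (3.5) says that a sum of at most $d+1$ terms vanishes. The terms are not all zero. Each has the form $(d+1)^{ku}X$, where $X$ is one of the quantities and $u$ is its degree, and the degrees are distinct.

In absolute value, the largest term is at most $d$ times the second largest. So there are nonzero quantities $X,X'$, of degrees $u\ne u'$, with

$$1\le(d+1)^{k(u-u')}\,|X/X'|\le d .$$

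For a fixed ordered pair $X,X'$, at most one integer $k$ satisfies this inequality. This proves the claim.

Apply Lemma 3.1 to (3.5), and then Lemma 3.2 with $R=\Delta+1$. We obtain a function satisfying (3.1), with

$$n=d+2,\qquad m=2nM\le d^{T+2},\qquad \omega^T\le\lambda\le\omega^T+(2d+1)^2 .$$

Each of the three tasks produces a number $\alpha$ such that

$$m^{\varepsilon-1}(\lambda-\tfrac14)\le\alpha\le n(\lambda+\tfrac14). \tag{3.6}$$

In (a), take $\alpha=\|\xi\|_1$ for the returned point $\xi$. In (b), divide the returned value by $\|v\|_\infty$. In (c), take the returned value, recalling that the Lipschitz constant is the largest dual norm of a point of $K$. In each case (3.6) follows from (3.1).

If $\omega\ge d^{1-1/T}$, then

$$\alpha\ge\tfrac12\,d^{(T+2)(\varepsilon-1)+T-1}\ge\tfrac12\,d^{\varepsilon T-3}\ge\tfrac12\,d^5>d^4 .$$

If $\omega\le d^{1/T}$, then

$$\alpha\le(d+2)\big(d+(2d+1)^2+\tfrac14\big)\le d^4 .$$

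So $\alpha$ distinguishes the two cases. $\square$

The preceding reductions use numbers of polynomial length but exponential magnitude. The next theorem shows that NP-hardness does not depend on such numbers. Its construction approximates a cube instead of an $\ell_1$-ball.

**Theorem 3.4.** *Finding a boundary point of $\partial f(0)$ is NP-hard for functions (1.2) in which all $c_i\in\{-1,2\}$ and all entries of the $b_i$ are integers of magnitude $O(m)$.*

*Proof.* We reduce from 3-colourability [9]. Let the graph have vertices $1,\dots,d$, and put $Q=\{\pm1,\pm2,\pm3\}$. Form the following groups of affine functions $\ell_k$:

- one group consisting of the zero function;
- for each vertex $u$, the functions $z_u-i$ with $i\in Q$;
- for each edge $uu'$ with $u<u'$, the functions $z_u+7z_{u'}-i-7i'$ with $i,i'\in Q$ and $|i|\ne|i'|$.

Let $\Lambda$ be the number of groups and $M$ the number of functions. Give all slabs weight $1$ and width $\delta=1/20$. The slabs within a group are disjoint.

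Suppose that $(s,z)$ lies in a slab of every group. Then $|s|<\delta$, and $|z_u-i_u|<2\delta$ for suitable $i_u\in Q$. For each edge there is an allowed pair $(i,i')$ with

$$|i_u+7i_{u'}-i-7i'|<18\delta<1 .$$

This forces $(i_u,i_{u'})=(i,i')$, so $u\mapsto|i_u|$ is a proper colouring. Thus $\Phi\le\Lambda-1$ if the graph is not 3-colourable.

Take $P=4\Lambda$ layers of variables $y^l=(y^l_0,\dots,y^l_d)$, with $l$ read modulo $P$. Put $n=P(d+1)$ and $\eta=1/(128nM)$. Define

$$z^l=\frac{(y^l_1,\dots,y^l_d)}{y^l_0},\qquad p_{lrk}=y^l_r-\eta\,y^{l+1}_0\ell_k(z^{l+1}),\qquad q_l=\eta\delta\,y^{l+1}_0,$$

and let

$$f(y)=\sum_{l,r,k}\min(|p_{lrk}|,|q_l|).$$

The $p_{lrk}$ and $q_l$ are linear forms, and $2\min(|p|,|q|)=2|p|+2|q|-|p+q|-|p-q|$. Hence $(40/\eta)f$ has the form required in the theorem, with $m=4nM$. This known factor does not affect the argument, so we work with $f$.

The coefficients of each $\ell_k$ have absolute sum at most $32$. Away from the kinks we therefore have

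$$\|\nabla f(y)-\zeta(y)\|_1\le32\eta nM=\tfrac14,\qquad \zeta^l_r(y)=\sum_{k:\ |p_{lrk}|<|q_l|}\operatorname{sgn}p_{lrk}. \tag{3.7}$$

The sum runs over the slabs that contain $(y^l_r/(\eta y^{l+1}_0),\,z^{l+1})$. If the graph is not 3-colourable, it follows that

$$K\subset(\Lambda-\tfrac34)B_\infty . \tag{3.8}$$

Now let $\chi_u\in\{1,2,3\}$ be a proper colouring, and put $\chi_0=1$. Fix signs $\sigma^l_r=\pm1$ and a layer $l_0$. For small $\theta>0$ take

$$y^l_r=\sigma^l_r\,\chi_r\,\theta^{\,(l_0-l)\bmod P}.$$

All values $\ell_k(z^{l+1})$ are integers, and exactly one in each group is zero.

If $l\ne l_0$, then $y^l_r/y_0^{l+1}\to0$ as $\theta\to0$. For small $\theta$, the inequality $|p_{lrk}|<|q_l|$ therefore holds exactly for the $\Lambda$ indices with $\ell_k(z^{l+1})=0$. For these indices $p_{lrk}=y^l_r$, so $\zeta^l_r=\Lambda\sigma^l_r$. If $l=l_0$, then $|y^l_r/y^{l+1}_0|\to\infty$, so $\zeta^l_r=0$. For small $\theta$, the point $y$ lies on no kink.

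Average the resulting gradients over $l_0$. By (3.7), we obtain a point of $K$ within $\ell_1$-distance $\frac14$ of

$$(1-1/P)\Lambda\,\sigma=(\Lambda-\tfrac14)\sigma .$$

The signs were arbitrary. Hence $\max_{\xi\in K}v^T\xi\ge(\Lambda-\frac12)\|v\|_1$ for all $v$, that is, $(\Lambda-\frac12)B_\infty\subset K$. Every boundary point then has $\|\xi\|_\infty\ge\Lambda-\frac12$. Comparison with (3.8) shows that one boundary point decides 3-colourability. $\square$

**Remark 3.1.** For small integer data we have proved only NP-hardness, not the stronger conclusions of Theorems 3.2 and 3.3. The ratio $1/m$ of Proposition 2.2 is proved only when each maximum has at most two distinct active gradients.

**Example 3.1.** Let

$$f(x)=\max(x_1,-x_1)+\max(x_2,-x_2)-\max(x_1+x_2,-x_1-x_2),\qquad\bar x=0 .$$

The consistent tuples and their vectors are as follows.

| $j$ | 111 | 121 | 122 | 211 | 212 | 222 |
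|---|---|---|---|---|---|---|
| $\xi_j^T$ | $(0,0)$ | $(0,-2)$ | $(2,0)$ | $(-2,0)$ | $(0,2)$ | $(0,0)$ |

Thus $\partial f(0)=2B_1$. The algorithm of [7] may choose $j_1=1$ and $j_2=1$. It is then forced to take $j_3=1$, and it returns the centre $(0,0)^T$.

For Algorithm 2.1 we have $V^+=\mathbf R^2$, $V^-=\mathbf R(1,1)^T$ and $\kappa=0$. The direction $v=(1,-1)^T$ is orthogonal to $V^-$ only. It leaves $S_1=\{1\}$, $S_2=\{2\}$ and $S_3=\{1,2\}$. Now $V_S^+=\{0\}$, and the direction $v=(1,1)^T$ leaves $S_3=\{1\}$. Without any consistency test, the algorithm returns

$$\xi_{121}=(1,0)^T+(0,-1)^T-(1,1)^T=(0,-2)^T,$$

which is an extreme point of $\partial f(0)$.
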